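\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\Li}{Li}
\newcommand{\dlong}{d_{\text{long}}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Optimal Following Distances When a Braking\\ Lead Vehicle May Still Swerve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Iaco, Smith and Czarnecki shortened the following distance of Responsibility-Sensitive Safety (RSS) by letting a vehicle swerve around a lead vehicle that brakes in its lane. This paper determines how much of the saving remains if the lead vehicle may brake and then swerve. We study two vehicles with a reaction delay on a straight road. Swerves have a fixed duration, cannot be aborted and exclude braking, and the lead vehicle yields to every swerve it has seen. If both vehicles may swerve equally often, a deterministic follower needs asymptotically the full RSS distance at high speed. For randomized followers, at high speed and under two explicit conditions on the parameters and the gap, the least worst-case collision probability is exactly the reciprocal of a count of integer partitions. On two lanes with unlimited swerves, the distance needed for collision probability $\eps$ at speed $v$ has order $\min\{v^2,\ln^2(1/\eps)\}$. For the parameters of De Iaco et al., it is asymptotic to the smaller of the RSS distance and $K\ln^2(1/\eps)$, where $K\approx0.60$~m is given by a dilogarithm.
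\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A formal safety guarantee for an autonomous vehicle rests on assumptions about other road users. Stronger assumptions permit shorter following distances, but are less likely to hold in traffic. To judge a proposed rule, one therefore needs to know which assumption produces its saving, and what the best possible rule achieves without that assumption.

The Responsibility-Sensitive Safety (RSS) framework~\cite{rss} asks a vehicle to leave enough room to stop behind a lead vehicle that brakes hard. This distance is quadratic in speed. De Iaco, Smith and Czarnecki~\cite{deiaco} added a second response, a swerve into a free lane. In their scheme a vehicle swerves when its lead vehicle brakes, and brakes when its lead vehicle swerves. For a pair of vehicles at equal speeds the resulting distance stays bounded as the speed grows, and for a long line of vehicles it is about half of the RSS distance.

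The scheme depends on the two vehicles choosing different manoeuvres. The assumptions of~\cite{deiaco} forbid braking and swerving at the same time, and the proofs there also treat a braking vehicle as committed to its lane. A driver who meets an obstacle, however, may brake first and swerve afterwards. If that swerve starts within one reaction time of the follower's, neither vehicle has seen the other move, and both arrive in the same lane with a smaller gap. They then face the same choice again.

This paper solves the resulting game for two vehicles, using the high-speed form of the swerve in~\cite{deiaco}. The results show how far the guarantees of that work can be extended to sequences of manoeuvres. They do not contradict those guarantees when braking is read as a commitment.

\subsection{Contributions}

The first contribution is a lower bound. If both vehicles are allowed the same number of swerves, no deterministic rule is safe below a distance that is asymptotic to the RSS distance (Theorem~\ref{thm:det}). This holds even when each vehicle swerves at most once, and even though the lead vehicle never follows a swerve that it has seen.

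The second contribution is an optimal randomized rule. The follower lists the swerve schedules that its gap can accommodate and picks one uniformly. At high speed, and under two explicit inequalities, no rule has a smaller worst-case collision probability (Theorems~\ref{thm:upper} and~\ref{thm:exact}). For the parameters of~\cite{deiaco}, both inequalities hold for all gaps up to 800~m. The same analysis gives the exact high-speed distance for certain safety when the follower may swerve once more than the lead vehicle (Corollary~\ref{cor:extra}).

The third contribution is the trade-off between distance and risk. On two lanes with unlimited swerves, collision probability $\eps$ at speed $v$ requires a distance of order $\min\{v^2,\ln^2(1/\eps)\}$. We obtain the sharp constant under a further inequality, which the parameters of~\cite{deiaco} also satisfy (Theorem~\ref{thm:asym}). In the setting of Theorem~\ref{thm:exact}, the order becomes $\eps^{-2/M}$ with at most $M$ swerves on two lanes, and $\ln(1/\eps)$ with unlimited swerves on three or more lanes (Theorem~\ref{thm:other}).

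\subsection{Related Work}

The closest work is~\cite{deiaco}, from which we take the two manoeuvres, their mutual exclusion and the notion of lateral clearance. Its lower bound concerns one swerve around a lead vehicle that stays in its lane. Later work has formalized and verified RSS rules~\cite{hasuo,strauss}. Kovaceva et al.~\cite{kovaceva} compute the last moment for comfortable steering, mainly for a lead vehicle with constant speed and lateral position. Lin et al.~\cite{lin} extend RSS with separate responses to a lead vehicle that brakes in its lane and to one that changes lanes. We are not aware of an earlier minimax bound for a lead vehicle that alternates between the two manoeuvres.

Repeated evasion to the same side is a familiar phenomenon. Johnson~\cite{johnson} proposes a mitigation of such reciprocal dances for mobile robots and cars, and Siebinga~\cite{siebinga} models them for pedestrians. Random waiting is the classical remedy for simultaneous access to a channel~\cite{ethernet}, and mixed strategies for evasion under an information lag go back at least to Dubins~\cite{dubins} and Karlin~\cite{karlin}. In our setting, waiting raises the closing speed and so makes every later attempt more expensive. This is the source of the squared logarithm.

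Several tools are borrowed. The passage from deterministic to randomized lower bounds is the easy direction of Yao's principle~\cite{yao}. Spacing event times on a grid, so that bounded shifts cannot confuse them, is used in zero-error coding for timing channels~\cite{kovacevic}. Our generating function is of Rogers--Ramanujan type, and the appearance of the dilogarithm in such sums is well known~\cite{richmond,zagier}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

\subsection{Responsibility-Sensitive Safety (RSS)}

Let $\rho>0$ be the reaction time. We abbreviate the RSS accelerations as
\[
a=a_{\max,\text{accel}},\quad b=a_{\min,\text{brake}},\quad B=a_{\max,\text{brake}},
\]
with $a>0$ and $B>b>0$, and we write $c=B-b$ and $[x]_+=\max(x,0)$. For two vehicles at speed $v$, the RSS distance is
\begin{equation}
\dlong=v\rho+\frac{a\rho^2}{2}+\frac{(v+a\rho)^2}{2b}-\frac{v^2}{2B}.
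\end{equation}
A rear vehicle with this gap that accelerates at $a$ for time $\rho$ and then brakes at $b$ stays behind every front vehicle whose deceleration is at most $B$~\cite[Lemma~2]{rss}.

As in~\cite{deiaco}, each chassis is enclosed in a road-aligned rectangle that allows for rotation. The \emph{gap} is the longitudinal distance between these rectangles. The vehicles are \emph{laterally clear} once their lateral offset reaches a fixed clearance distance $y_c$, which includes the RSS lateral buffer.

\subsection{Vehicle Model}\label{sec:model}

The road is straight and has $k\ge2$ lanes of width $\alpha$. A \emph{swerve} takes a vehicle from one lane centre to a neighbouring one in time $T$, at constant longitudinal speed. Its lateral displacement is a fixed increasing Lipschitz function $y:[0,T]\to[0,\alpha]$. The \emph{clearance time} $t_c$ is defined by $y(t_c)=y_c$. We require
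\begin{equation}\label{eq:lateral}
2\rho\sup\dot y<y_c\le\alpha,
\end{equation}
which implies $2\rho<t_c\le T$.

This idealizes the two-arc bicycle swerve of~\cite{deiaco}. As the speed grows, the duration of that swerve tends to $2(\alpha/a^{\text{lat}}_{\min})^{1/2}$, where $a^{\text{lat}}_{\min}$ is the lateral acceleration limit, and its loss of longitudinal progress tends to zero. All theorems below concern the idealized swerve.

Since a car cannot change lanes at rest, a swerve requires a speed of at least $v_{\min}\ge0$. For an initial speed $v>v_{\min}$, we set
\begin{equation}\label{eq:Delta}
V=v-v_{\min},\qquad \Delta=\frac{V^2}{2b}-\frac{V^2}{2B}=\frac{cV^2}{2bB}.
\end{equation}
Note that $\Delta\le\dlong$ and that $\Delta/\dlong\to1$ as $v\to\infty$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}\label{sec:problem}

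Two vehicles travel in the same lane at speed $v$ with gap $g\ge0$, and the road is otherwise empty. The front vehicle may begin to manoeuvre at time $-\rho$. As in RSS, the rear vehicle accelerates at $a$ until time $0$ and can respond from then on. The \emph{encounter} ends when the vehicles first become laterally clear, after which the lateral rules of RSS apply. A \emph{collision} is a negative gap during the encounter.

A \emph{policy} for the rear vehicle may use a private random seed. A \emph{behaviour} of the front vehicle may depend on the policy and react to the rear vehicle's motion, but has no access to the seed. We define
\begin{align*}
P(g,v)&=\inf_{\text{policies}}\ \sup_{\text{behaviours}}\Pr(\text{collision}),\\
d(v,\eps)&=\inf\{g:P(g,v)\le\eps\}.
\end{align*}
The study of these quantities divides into four subproblems.

\textbf{Subproblem 1.} Given $v$, find a gap below which every deterministic policy can be made to collide.

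\textbf{Subproblem 2.} Given $g$ and $v$, construct a randomized policy with small collision probability.

\textbf{Subproblem 3.} Find conditions under which this policy is optimal.

\textbf{Subproblem 4.} Determine $d(v,\eps)$ for large $v$ and small $\eps$.

These are treated in Sections~\ref{sec:det}, \ref{sec:upper}, \ref{sec:exact} and~\ref{sec:asym}, respectively. The following assumptions hold throughout.
\begin{enumerate}
\item A vehicle that is not swerving follows a lane centre with nonnegative speed. Its acceleration lies in $[-b,a]$ for the rear vehicle and in $[-B,a]$ for the front vehicle.
\item A swerve is completed once begun. Each vehicle swerves at most $M$ times, where $1\le M\le\infty$.
\item \label{as:info} At time $t$, the rear vehicle has seen the front vehicle's inputs at times up to and including $t-\rho$. The front vehicle has seen the rear vehicle's inputs at times before $t-\rho$.
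\item \label{as:yield} If the front vehicle has seen the rear vehicle begin its $i$th swerve, it does not begin its own $i$th swerve in the same direction.
\end{enumerate}
On two lanes, $M=1$ expresses the rule of~\cite{deiaco} that a vehicle does not return to the lane it has left. The slight asymmetry in Assumption~\ref{as:info} only settles boundary cases. Because $\rho>0$, a deterministic policy and a behaviour determine a unique execution. We let executions continue formally through a collision, as if the vehicles could overlap.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Computing the Optimal Following Distance}

\subsection{Lateral Clearance and Closing Distance}

Let $r_i$ and $f_i$ be the start times of the $i$th swerves of the rear and front vehicle, with the value $\infty$ if there is no such swerve. We call this pair of swerves \emph{round} $i$.

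\begin{definition}
Round $i$ is a \emph{tie} if both swerves occur, have the same direction, and satisfy $r_i-\rho<f_i\le r_i+\rho$.
\end{definition}

In a tie, neither vehicle has seen the other's swerve when it begins its own.

\begin{lemma}\label{lem:lateral}
Let $m$ be the first round that is not a tie, and let $t^*=\min(r_m,f_m)$. The encounter does not end before $t^*$. If $t^*<\infty$ and the vehicles do not both make their $m$th swerves in the same direction, it ends by $t^*+t_c$. It ends exactly then if only one vehicle makes an $m$th swerve.
\end{lemma}
\begin{proof}
A tie contributes at most $\rho\sup\dot y$ to the lateral offset while it is in progress, and nothing afterwards. At most two ties are in progress at once, so by~\eqref{eq:lateral} the offset is below $y_c$ until $t^*$. After $t^*$, only the last tie can still be in progress, and it is complete by $t^*+\rho$. If just one vehicle swerves in round $m$, the offset is therefore at most $2\rho\sup\dot y$ on $[t^*,t^*+\rho]$ and equals $y(t-t^*)$ on $[t^*+\rho,t^*+T]$. An opposite swerve by the other vehicle only increases the offset on the latter interval.
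\end{proof}

Next, let $X(t)$ be the amount by which the gap has shrunk at time $t$. If both vehicles brake fully and neither swerves or stops, then for $t\ge0$ this amount is
\[
X_0(t)=(a+B)\Bigl(\frac{\rho^2}{2}+\rho t\Bigr)+\frac{ct^2}{2}.
\]
A swerve suspends braking for time $T$. To account for this, let $\phi(x)=\int_0^x\min([x']_+,T)\,dx'$ and
\begin{equation}\label{eq:Y}
Y(t)=X_0(t)-B\sum_i\phi(t-f_i)+b\sum_i\phi(t-r_i).
\end{equation}
Integrating the acceleration bounds twice gives two comparisons for $t\ge0$. If the rear vehicle has braked at $b$ since time $0$ whenever it was not swerving, then $X(t)\le Y(t)$. If the front vehicle has braked at $B$ since time $-\rho$ whenever it was not swerving, then $X(t)\ge Y(t)$.

Suppose that the first $p=m-1$ rounds are ties. Write
\[
s_i=r_i-(i-1)T,\quad \theta_i=r_i+\rho-f_i,\quad u=(a+2B)\rho.
\]
Here $s_i$ is the time available to the rear vehicle for braking before its $i$th swerve, and $\theta_i\in[0,2\rho)$ in a tie. Let $Y_p$ denote~\eqref{eq:Y} with both sums restricted to $i\le p$. At any time $t=pT+z\ge0$ at which these ties are complete,
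\begin{equation}\label{eq:ties}
Y_p(t)=X_0(z)+T\sum_{i\le p}(u+cs_i-B\theta_i).
\end{equation}
To verify this, use $\phi(x)=T(x-T/2)$ for $x\ge T$. Round $i$ then contributes $BT(\rho-\theta_i)-cT(t-r_i-T/2)$ to $Y_p(t)$, and
\begin{align*}
\sum_{i\le p}(t-r_i-T/2)&=p^2T/2+pz-\sum_{i\le p}s_i,\\
X_0(t)-X_0(z)&=(a+B)\rho pT+cT(p^2T/2+pz).
\end{align*}
If only the rear vehicle swerves in round $m$, it follows that
\begin{equation}\label{eq:final}
Y(r_m+t_c)=G(s_m)+T\sum_{i<m}(u+cs_i-B\theta_i),
\end{equation}
where $G(s)=X_0(s+t_c)+bt_c^2/2$. The value
\[
G(0)=a\rho^2/2+a\rho t_c+B(\rho+t_c)^2/2
\]
is the high-speed form of the distance in~\cite{deiaco} for swerving around a braking vehicle, without the vehicle lengths. Equation~\eqref{eq:final} motivates the main definition.

\begin{definition}
A \emph{schedule} $\sigma$ of finite length $m\le M$ consists of integers $0\le n_1\le\dots\le n_m$ and of $m$ swerve directions that keep a vehicle on the road. Its \emph{cost} is
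\begin{equation}\label{eq:cost}
F(\sigma)=G(2\rho n_m)+T\sum_{i<m}(u+2c\rho n_i),
\end{equation}
and the empty schedule has cost $0$. A schedule is \emph{affordable} if $F(\sigma)\le g$. The number of affordable schedules is $N(g)$.
\end{definition}

The number $N(g)$ is finite and independent of $v$, and every prefix of an affordable schedule is affordable. On two lanes the directions are forced, so a schedule is an integer partition with parts $n_i+1$. On more lanes, each partition is counted once for each sequence of directions.

\subsection{Deterministic Following}\label{sec:det}

Our lower bounds use a front vehicle that guesses each swerve time to within a window of length $2\rho$. In round $i$, the windows are measured from an origin $o_i$, with $o_1=0$. We need two choices:
\begin{align*}
&\text{fixed origins:} && o_{i+1}=iT,\\
&\text{moving origins:} && o_{i+1}=r_i+T-2\rho n_i.
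\end{align*}
For a schedule $\sigma$, the behaviour $\Phi_\sigma$ brakes at $B$ whenever it is not swerving, until it reaches $v_{\min}$, and then holds that speed. It makes its $i$th swerve in the scheduled direction at
\[
f_i=o_i+2\rho n_i+\rho,
\]
provided that all earlier rounds were ties and that it has not seen the rear vehicle's $i$th swerve. Otherwise, or when the schedule is exhausted, it swerves no more. Under either choice of origins $f_{i+1}\ge f_i+T$. Since $T>2\rho$, the outcome of each round is known in time for the next. Thus $\Phi_\sigma$ satisfies all four assumptions.

\begin{lemma}\label{lem:guess}
Fix a deterministic policy and a choice of origins. There are schedules $\sigma_0,\sigma_1,\dots$, where $\sigma_0$ is empty and each extends the previous one by one entry, and times $r_1,r_2,\dots$ with the following property. Against $\Phi_{\sigma_m}$, the first $m$ rounds are ties, the rear vehicle's first $m+1$ swerve times are $r_1,\dots,r_{m+1}$, and
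\begin{equation}\label{eq:window}
2\rho n_i\le r_i-o_i<2\rho(n_i+1),\qquad i\le m.
\end{equation}
The sequence stops at $\sigma_m$ exactly when $r_{m+1}=\infty$.
\end{lemma}
\begin{proof}
Given $\sigma_m$, let $r_{m+1}$ be the time of the rear vehicle's next swerve against $\Phi_{\sigma_m}$, and suppose that it is finite. Define $n_{m+1}$ by~\eqref{eq:window}, and copy the direction of that swerve. For $m\ge1$ we have $r_{m+1}\ge r_m+T\ge o_{m+1}+2\rho n_m$, so $n_{m+1}\ge n_m$ and we obtain a schedule $\sigma_{m+1}$.

The behaviours $\Phi_{\sigma_m}$ and $\Phi_{\sigma_{m+1}}$ agree before $f_{m+1}$. By~\eqref{eq:window}, $r_{m+1}<f_{m+1}+\rho$, so the rear vehicle makes the same first $m+1$ swerves against both. Also $r_{m+1}\ge f_{m+1}-\rho$, so at time $f_{m+1}$ the front vehicle has not seen the last of them. Round $m+1$ is therefore a tie.
\end{proof}

We now bound the closing speed in these executions. Let $\tau_r(t)$ be the time the rear vehicle has spent outside swerves since time $0$, and let $\tau_f(t)$ be the same for the front vehicle since time $-\rho$. Every front swerve has $f_i>r_i-\rho$, so
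\[
\tau_f(t)\ge t+\rho-\sum_i\phi'(t+\rho-r_i)=\tau_r(t+\rho)\ge\tau_r(t).
\]
The closing speed is positive on $(-\rho,0)$. For $t\ge0$, it satisfies
\begin{equation}\label{eq:speed}
\dot X\ge a\rho+\min(B\tau_f,V)-b\tau_r\ge U(\tau_r),
\end{equation}
where $U=a\rho+W$ and $W(s)=\min(cs,V-bs)$. On $[0,V/b]$, the graph of $W$ is a triangle with its peak at $V/B$ and with area $\Delta$.

Let $I_j=[2\rho j,2\rho(j+1))\cap[0,V/b)$. Let $\mathcal T$ consist of the empty schedule and of all schedules for which there are points $s_i\in I_{n_i}$ with
\begin{equation}\label{eq:T}
\int_0^{s_m}U(s)\,ds+T\sum_{i<m}U(s_i)\le g.
\end{equation}
Since $U\ge a\rho$ on these intervals, both $m$ and $n_m$ are $O(g+1)$ on $\mathcal T$, uniformly in $v$. In particular, $\mathcal T$ is finite.

\begin{theorem}\label{thm:det}
Let $g\le\Delta$, with any $k$ and $M$. Every deterministic policy collides with some behaviour, and $P(g,v)\ge1/|\mathcal T|$. In particular, for $k=2$ and $M=1$,
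\begin{equation}\label{eq:one}
P(g,v)\ge\frac{1}{1+\lceil V/(2\rho b)\rceil}.
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:guess} with fixed origins, and suppose that $\Phi_{\sigma_m}$ causes no collision. By Lemma~\ref{lem:lateral}, the encounter lasts at least until $r_{m+1}$. If $\tau_r$ reached $V/b$ by then,~\eqref{eq:speed} would give $X>\Delta\ge g$. Hence $r_{m+1}$ is finite and $s_{m+1}<V/b$. Integrating~\eqref{eq:speed} up to $r_{m+1}$, with $\tau_r=s_i$ throughout the $i$th swerve, shows that $\sigma_{m+1}\in\mathcal T$.

As $\sigma_0\in\mathcal T$ and $\mathcal T$ is finite, some $\Phi_\sigma$ with $\sigma\in\mathcal T$ causes a collision. For a randomized policy this holds for every seed, so its collision probabilities against these $|\mathcal T|$ behaviours sum to at least one. Finally, only $\lceil V/(2\rho b)\rceil$ of the intervals $I_j$ are nonempty, which gives~\eqref{eq:one}.
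\end{proof}

A following rule that is safe for every number of vehicles must be safe for two. Under our assumptions, no deterministic universal rule can therefore improve the leading term of the RSS distance.

\subsection{Randomized Following}\label{sec:upper}

For an affordable schedule $\sigma$, let $s_i=2\rho n_i$ and $t_i=(i-1)T+s_i$. The policy $\Pi_\sigma$ brakes at $b$ whenever it is moving and not swerving. It makes its $i$th swerve in the scheduled direction at $t_i$, provided that all earlier rounds were ties and that it has not seen the front vehicle's $i$th swerve. Otherwise, or when the schedule is exhausted, it swerves no more. The \emph{uniform policy} picks one of the $N(g)$ affordable schedules uniformly at random and runs $\Pi_\sigma$.

Since $X_0(t)\ge c(t+\rho)^2/2$, affordability implies
\begin{equation}\label{eq:smax}
s_i+t_c+\rho\le\sqrt{2g/c}.
\end{equation}
When $g\le(B/b)\Delta$, the right side is at most $V/b$. A vehicle that has made its first $i-1$ swerves then stays above $v_{\min}$ until $t_i+t_c+\rho$. The policy is thus feasible, and $X\le Y$ holds at all times used below. The sharpest bound needs the additional condition
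\begin{equation}\label{eq:condE}
2\rho\bigl(u+\sqrt{2cg}\bigr)\le bt_c^2+B(t_c-\rho)^2.
\end{equation}

\begin{theorem}\label{thm:upper}
Let $g\le(B/b)\Delta$. Any one behaviour collides with $\Pi_\sigma$ for at most two affordable schedules $\sigma$, which have different lengths, and for at most one if~\eqref{eq:condE} holds. The uniform policy therefore has collision probability at most $2/N(g)$, and at most $1/N(g)$ under~\eqref{eq:condE}.
\end{theorem}
\begin{proof}
We may assume $N(g)\ge2$. Then $g\ge G(0)>X_0(0)$, so no collision occurs before time $0$. Fix a behaviour, and call an affordable schedule \emph{bad} if it leads to a collision.

\subsubsection{Every scheduled round of a bad schedule is a tie}
Suppose that the first round that is not a tie is a scheduled round $m$. By the definition of $\Pi_\sigma$, Assumption~\ref{as:yield} and Lemma~\ref{lem:lateral}, the encounter ends by $t_m+t_c$. Since $f_i\le t_i+\rho$ for $i<m$, the function $Y$ is at most
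\[
\bar Y(t)=X_0(t)-B\sum_{i<m}\phi(t-t_i-\rho)+b\sum_{i\le m}\phi(t-t_i).
\]
This function is increasing, because
\[
\bar Y'(t)\ge(a+B)\rho+c\Bigl(t-\sum_{i\le m}\phi'(t-t_i)\Bigr)>0.
\]
By~\eqref{eq:final} with $\theta_i=0$, the value $\bar Y(t_m+t_c)$ is the cost $F_m$ of the prefix of length $m$. So $X\le F_m\le g$ throughout the encounter, and the schedule is not bad.

\subsubsection{Of two bad schedules, one is a prefix of the other}
Let $\sigma\ne\sigma'$ be bad, with a longest common prefix of length $m-1$. Name them so that $\sigma'$ has an $m$th swerve, at time $t_m$, and so that the $m$th swerve of $\sigma$, if any, is not earlier. The rear inputs in the two executions agree before $t_m$, so the front inputs agree up to and including $t_m+\rho$. Round $m$ is a tie for $\sigma'$. The front vehicle therefore makes the same $m$th swerve, at a time $f_m\le t_m+\rho$, in both executions.

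An $m$th entry of $\sigma$ would have either the other direction or a time of at least $t_m+2\rho\ge f_m+\rho$. Neither gives a tie. Hence $\sigma$ has length $m-1$.

\subsubsection{Their lengths differ by one}
Keep this notation, with $s_m$ and $F_m$ referring to $\sigma'$. Under $\Pi_\sigma$, only the front vehicle swerves in round $m$, so the encounter ends by $t_m+t_c+\rho$. Up to $t_m+t_c$ we have $X\le F_m$, as in the first step. For $t_c\le x\le t_c+\rho$, Equation~\eqref{eq:ties} gives
\begin{gather*}
X(t_m+x)\le F_m-G(s_m)+h(x),\\
h(x)=X_0(s_m+x)-B(x-\rho)^2/2.
\end{gather*}
Here $h'(x)=u+cs_m-bx\le u+cs_m$. Evaluating $h(t_c)$ then yields
\begin{multline}\label{eq:late}
X(t_m+x)\le F_m+\rho(u+cs_m)\\
-\tfrac12\bigl(bt_c^2+B(t_c-\rho)^2\bigr).
\end{multline}
If $\sigma'$ had a further entry, then $g\ge F_m+T(u+cs_m)$ by~\eqref{eq:cost}, and~\eqref{eq:late} would show that $\sigma$ is not bad. So $\sigma'$ has length $m$. As this applies to every pair of bad schedules, there are at most two.

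Under~\eqref{eq:condE}, the right side of~\eqref{eq:late} is at most $F_m$, because $cs_m\le\sqrt{2cg}$ by~\eqref{eq:smax}. In that case two bad schedules cannot exist.
\end{proof}

\subsection{Optimality of the Uniform Policy}\label{sec:exact}

A general policy need not swerve at grid times. By swerving late within a window, it brakes for longer and loses less distance during the next tie. With moving origins, the front vehicle recovers this distance in later rounds, provided that
\begin{equation}\label{eq:condC}
G'(0)=(a+B)\rho+ct_c\ge bT.
\end{equation}

\begin{theorem}\label{thm:exact}
Let $g\le(b/B)\Delta$ and assume~\eqref{eq:condC}. Then, for any $k$ and $M$,
\[
1/N(g)\le P(g,v)\le2/N(g).
\]
If~\eqref{eq:condE} also holds, then $P(g,v)=1/N(g)$ and the uniform policy is optimal.
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. For the lower bound, by the averaging argument of Theorem~\ref{thm:det}, it suffices to show that every deterministic policy collides with $\Phi_\sigma$ for some affordable $\sigma$. Apply Lemma~\ref{lem:guess} with moving origins, and let $\sigma_m$ be the last affordable schedule in the sequence. Suppose that $\Phi_{\sigma_m}$ causes no collision.

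While $0<\tau_f\le V/B$, the closing speed exceeds $c\tau_f$. This is immediate for $t<0$, and follows from~\eqref{eq:speed} and $\tau_r\le\tau_f$ for $t\ge0$. When $\tau_f$ reaches $V/B$, we therefore have
\[
X>\frac{cV^2}{2B^2}=\frac{b}{B}\Delta\ge g.
\]
The encounter must end before this, so the front vehicle does not reach $v_{\min}$ during it, and $X\ge Y$ applies. By Lemma~\ref{lem:lateral}, $r_{m+1}$ is finite and the encounter ends at $r_{m+1}+t_c$.

Put $\theta_i=r_i-o_i-2\rho n_i\ge0$ for $i\le m+1$, which agrees with the earlier definition for ties, and let $\Theta_i=\theta_1+\dots+\theta_i$. Moving origins satisfy $o_{i+1}=o_i+T+\theta_i$, so $s_i=2\rho n_i+\Theta_i$. By~\eqref{eq:final},~\eqref{eq:cost} and the convexity of $G$,
\begin{align*}
X(r_{m+1}+t_c)&-F(\sigma_{m+1})\\
&\ge G'(0)\Theta_{m+1}+T\sum_{i\le m}(c\Theta_i-B\theta_i)\\
&\ge G'(0)\Theta_{m+1}-bT\Theta_m\ge0.
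\end{align*}
The last line uses $\Theta_i\ge\theta_i$ and~\eqref{eq:condC}. Since $F(\sigma_{m+1})>g$, a collision occurs, which is a contradiction.
\end{proof}

Certain safety can be recovered by giving the two vehicles different allowances. For an integer $m\ge0$, let
\begin{equation}\label{eq:extra}
d_m=G(0)+m(a+2B)\rho T.
\end{equation}

\begin{corollary}\label{cor:extra}
Let the front vehicle be allowed $m$ swerves and the rear vehicle $m+1$. If $d_m\le(B/b)\Delta$, a deterministic policy avoids all collisions from the gap $d_m$. If $d_m\le(b/B)\Delta$ and~\eqref{eq:condC} holds, every policy has a positive worst-case collision probability at any smaller gap.
\end{corollary}
\begin{proof}
A schedule of length $m+1$ with all $n_i=0$ has cost $d_m$. Its last round cannot be a tie, so it is safe by the first step in the proof of Theorem~\ref{thm:upper}. If $g<d_m$, all affordable schedules have length at most $m$. The behaviours used in the proof of Theorem~\ref{thm:exact} then respect the front vehicle's allowance.
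\end{proof}

\subsection{Following Distance at Small Risk}\label{sec:asym}

We first take $k=2$ and $M=\infty$. Set $\kappa=2c\rho T$ and $A=2\rho/T$, and define
\[
\ell(x)=-\ln(1-e^{-x}),\qquad H(x)=\int_0^x\ell-\frac{Ax^2}{2}.
\]
The function $\ell$ is decreasing and $\int_x^\infty\ell=\Li_2(e^{-x})$, where $\Li_2(w)=\sum_{j\ge1}w^j/j^2$ is the dilogarithm. In particular, $\int_0^\infty\ell=\pi^2/6$. Let $\xi\in(0,1)$ solve $\xi=(1-\xi)^A$. The concave function $H$ is largest at $x^*=-\ln(1-\xi)$. By Euler's reflection formula for $\Li_2$, its maximum is
\begin{equation}
C=\Li_2(\xi)+\tfrac12\ln\xi\,\ln(1-\xi).
\end{equation}

At finite speed, the rear vehicle can also wait until the front vehicle has slowed to $v_{\min}$, after which ties become cheaper again. The benefit of doing so will be bounded by
\begin{equation}\label{eq:Lambda}
\Lambda=\min_{\zeta>0}\biggl\{\frac{c\zeta}{B}+\frac{\pi^2}{6\zeta}+\frac{c}{b\zeta}\Li_2\Bigl(e^{-\zeta\sqrt{bT/(B\rho)}}\Bigr)\biggr\}.
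\end{equation}
The two constants in the following distance are then
\begin{equation}\label{eq:K}
K=\frac{\kappa}{4C},\qquad K'=\frac{\kappa}{\max(4C,\Lambda^2)}.
\end{equation}

We use Kohlbecker's Tauberian theorem~\cite{kohlbecker},~\cite[Thm.~4.12.1]{bgt} in the following form. Let $\nu$ be a measure on $[0,\infty)$ whose Laplace transform $Z(z)$ is finite for $z>0$. If $\ln Z(z)\sim C/z$ as $z\to0$, with $C>0$, then $\ln\nu([0,x])\sim2\sqrt{Cx}$ as $x\to\infty$.

\begin{theorem}\label{thm:asym}
Let $k=2$ and $M=\infty$, with all other parameters fixed. As $v\to\infty$ and $\eps\to0$, at arbitrary relative rates,
\begin{align*}
d(v,\eps)&\le(1+o(1))\min\{\dlong,\,K\ln^2(1/\eps)\},\\
d(v,\eps)&\ge(1-o(1))\min\{\dlong,\,K'\ln^2(1/\eps)\}.
\end{align*}
The two bounds agree when $\Lambda\le2\sqrt C$.
\end{theorem}
\begin{proof}
All implied constants below are independent of $v$.

\subsubsection{Upper Bound}
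Let $\beta=uT/\kappa$. Grouping the nonempty schedules by their last entry $n$ gives
\begin{align*}
Z(z)&=\sum_{\sigma\ne\emptyset}e^{-zF(\sigma)/\kappa}\\
&=\sum_{n\ge0}e^{-zG(2\rho n)/\kappa}\prod_{j=0}^n\frac{1}{1-e^{-z(j+\beta)}}.
\end{align*}
The quantity $G(2\rho n)/\kappa-An^2/2$ is positive and $O(n+1)$. Comparing a decreasing sum with an integral gives, uniformly in $n$ as $z\to0$,
\[
\sum_{j=0}^n\ell(z(j+\beta))=\frac1z\int_0^{zn}\ell+O\Bigl(\ln\frac1z\Bigr).
\]
The term $n=\lfloor x^*/z\rfloor$ thus shows that $\ln Z(z)\ge C/z-O(\ln(1/z))$. Conversely, the $n$th term is at most $z^{-O(1)}e^{H(zn)/z}$. We have $H\le C$ everywhere and $H(x)\le-x$ for large $x$, so $Z(z)\le z^{-O(1)}e^{C/z}$. The Tauberian theorem now gives
\begin{equation}\label{eq:lnN}
\ln N(g)\sim2\sqrt{Cg/\kappa}=\sqrt{g/K}.
\end{equation}

The least gap $g_\eps$ with $N(g_\eps)\ge2/\eps$ is therefore asymptotic to $K\ln^2(1/\eps)$. If $g_\eps\le\Delta$, Theorem~\ref{thm:upper} gives $d(v,\eps)\le g_\eps$. In every case, braking alone gives $d(v,\eps)\le\dlong=(1+o(1))\Delta$. Together these prove the upper bound.

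\subsubsection{Lower Bound}
We claim that for large $g$, and for all $v$ with $g\le\Delta$,
\begin{equation}\label{eq:lnT}
\ln|\mathcal T|\le\sqrt{g/K'}+O(\ln g).
\end{equation}
This suffices. Indeed, if $g\le\Delta$ and $P(g,v)\le\eps$, Theorem~\ref{thm:det} gives $|\mathcal T|\ge1/\eps$. This forces $g\to\infty$, and then $g\ge(1-o(1))K'\ln^2(1/\eps)$.

The last entry $n$ takes $O(g)$ values on $\mathcal T$, so it is enough to bound the number $Q_n$ of schedules in $\mathcal T$ with a given $n$. Let $s=2\rho n<V/b$ and $w_j=(T/\kappa)\inf_{I_j}U$. By~\eqref{eq:T}, the earlier entries form a multiset of $\{0,\dots,n\}$ whose weights $w_j$ sum to at most $(g-\int_0^sW)/\kappa$. The generating function for such multisets gives, for every $z>0$,
\begin{equation}\label{eq:chernoff}
\ln Q_n\le\frac z\kappa\Bigl(g-\int_0^sW\Bigr)+\sum_{j=0}^n\ell(zw_j).
\end{equation}
We will choose $z$ of order at least $g^{-1/2}$. Since $U\ge a\rho$, any single term of the sum is then $O(\ln g)$. Also, $w_j\ge j$ whenever $I_j\subseteq[0,V/B]$.

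Suppose first that $s\le V/B$. Then $\int_0^sW=\kappa An^2/2$. Setting aside $j=0$ and $j=n$, we obtain
\[
\ln Q_n\le zg/\kappa+H(zn)/z+O(\ln g).
\]
With $z=\sqrt{C\kappa/g}$, this is at most $2\sqrt{Cg/\kappa}+O(\ln g)$.

Suppose next that $s>V/B$, and let $q=W(s)/W(V/B)\in(0,1)$. The area under $W$ on $[s,V/b]$ is $W(s)^2/(2b)=q^2c\Delta/B$. As $g\le\Delta$,
\[
g-\int_0^sW=g-\Bigl(1-\frac{q^2c}{B}\Bigr)\Delta\le\frac{q^2cg}{B}.
\]
Take $z=(\zeta/q)\sqrt{\kappa/g}$, with $\zeta$ the minimizer in~\eqref{eq:Lambda}. Using $W(V/B)=cV/B$ and $g\le\Delta$ again,
\[
x_1:=\frac{zTW(s)}{\kappa}=\frac{\zeta TcV}{B\sqrt{\kappa g}}\ge\zeta\sqrt{\frac{bT}{B\rho}}.
\]
Set aside $j=0$, $j=n-1$, $j=n$ and the interval containing $V/B$. The remaining intervals to the left of $V/B$ contribute at most $\sum_{j\ge1}\ell(zj)\le\pi^2/(6z)$ to~\eqref{eq:chernoff}. Those to the right satisfy
\[
zw_j\ge x_1+(b/c)\,z\,(n-1-j),\qquad n-1-j\ge1,
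\]
and so contribute at most $c\Li_2(e^{-x_1})/(bz)$. Adding the three bounds gives $\ln Q_n\le q\Lambda\sqrt{g/\kappa}+O(\ln g)$. Since $q<1$, this proves~\eqref{eq:lnT}.
\end{proof}

The growth rate changes when swerves are limited. It also changes when a third lane lets the rear vehicle randomize its direction without waiting. The corresponding distances are
\begin{equation}\label{eq:D}
D(\eps)=\begin{cases}
2c\rho^2\,(M!/\eps)^{2/M}, & k=2,\ M<\infty,\\[4pt]
\dfrac{uT\ln(1/\eps)}{\ln\lambda}, & k\ge3,\ M=\infty,
\end{cases}
\end{equation}
where $\lambda=2\cos(\pi/(k+1))$.

\begin{theorem}\label{thm:other}
Assume~\eqref{eq:condC}, and fix $k$ and $M$ as in either case of~\eqref{eq:D}. As $\eps\to0$, with $v$ large enough that $(b/B)\Delta\ge2D(\eps)$, we have $d(v,\eps)\sim D(\eps)$.
\end{theorem}
\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:exact} apply to all $g\le2D(\eps)$. In the first case, $F(\sigma)=2c\rho^2n_m^2+O(n_m+1)$, and there are $\binom{n+m}{m}$ schedules of length $m$ with $n_m\le n$. Hence
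\[
N(g)\sim\frac{1}{M!}\Bigl(\frac{g}{2c\rho^2}\Bigr)^{M/2},
\]
and a fraction $1-o(1)$ of the affordable schedules have length $M$. By Theorem~\ref{thm:upper}, a uniform choice among these collides with probability at most $(1+o(1))/N(g)$. So $P(g,v)\sim1/N(g)$, and inverting gives the claim.

In the second case, the direction sequences of length $m$ are the walks from a given vertex of a path with $k$ vertices. This path has the positive eigenvector $(\sin(j\pi/(k+1)))_{j=1}^k$ with eigenvalue $\lambda>1$, so the number of walks is within constant factors of $\lambda^m$. The greatest affordable length is $g/(uT)+O(1)$, and it is attained with all $n_i=0$. By~\eqref{eq:lnN}, the integers $n_i$ can be chosen in only $e^{O(\sqrt g)}$ ways. Hence $\ln N(g)\sim g\ln\lambda/(uT)$, and Theorem~\ref{thm:exact} gives the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
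\section{Validation and Results}

\subsection{Parameter Validation}

Table~\ref{tab:param} lists the values used. The accelerations and the reaction time are those of~\cite{deiaco}. The times $T$ and $t_c$ are rounded from the two-arc swerve of that work at 30~m/s, for which $y_c\approx2.2$~m and $\sup\dot y\approx2.7$~m/s, so~\eqref{eq:lateral} holds. We choose $v_{\min}=5$~m/s. At that speed the two-arc swerve lasts 2.76~s, which is still within 2\% of $T$.

\begin{table}[h]
\caption{Parameters}\label{tab:param}
\centering
\begin{tabular}{@{}cccccc@{}}
\toprule
$a$ & 2 m/s$^2$ & $b$ & 2 m/s$^2$ & $B$ & 8 m/s$^2$\\
\midrule
$\rho$ & 0.1 s & $T$ & 2.72 s & $t_c$ & 1.5 s\\
\bottomrule
\end{tabular}
\end{table}

With these values, condition~\eqref{eq:condC} reads $10\ge5.44$, and condition~\eqref{eq:condE} holds for all $g\le800$~m. We find $\xi\approx0.864$ and $C\approx1.358$, so that $2\sqrt C>2.33$. Taking $\zeta=1.6$ in~\eqref{eq:Lambda} gives $\Lambda<2.26$. The bounds of Theorem~\ref{thm:asym} therefore agree. On two lanes with unlimited swerves,
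\[
d(v,\eps)\sim\min\{\dlong,\,K\ln^2(1/\eps)\},\qquad K\approx0.60\text{ m}.
\]

\subsection{Numerical Results}

At 30~m/s, the RSS distance is 175~m. A reduction of 42\%, the largest reported in~\cite{deiaco}, would leave about 101~m. This is below $\Delta\approx117$~m, so by Theorem~\ref{thm:det} no deterministic policy is safe there in our model. On two lanes with one swerve per vehicle,~\eqref{eq:one} shows that every randomized policy collides with probability at least $1/64$ against some behaviour. These are worst-case probabilities for one emergency and should not be read as crash rates.

The cost of a schedule, in metres, is
\[
10.55+2n_m+0.12n_m^2+1.632\sum_{i<m}(2n_i+3).
\]
Evaluating $N(g)$ on two lanes thus amounts to counting partitions into odd parts between $3$ and $2n_m+3$. Table~\ref{tab:exact} gives the resulting exact probabilities, together with speeds from which Theorem~\ref{thm:exact} applies. The asymptotic formula is approached slowly. For $\eps=1/232$ it gives 18~m, whereas the table shows that more than 40~m is needed. At road speeds the exact count should be used.

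\begin{table}[h]
\caption{Optimal Collision Probability on Two Lanes}\label{tab:exact}
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
Gap $g$ (m) & 20 & 30 & 40 & 50\\
Valid for $v\ge$ (m/s) & 25.7 & 30.3 & 34.3 & 37.7\\
\midrule
$M=1$ & 1/5 & 1/8 & 1/11 & 1/13\\
$M=\infty$ & 1/8 & 1/30 & 1/91 & 1/232\\
\bottomrule
\end{tabular}
\end{table}

Unequal allowances are far more effective than randomization. By Corollary~\ref{cor:extra}, the optimal safe gap at 30~m/s is 10.55~m behind a lead vehicle that never swerves. It is 15.45~m behind a lead vehicle that may swerve once, provided that the follower may swerve back.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

We studied two vehicles that may chain brake manoeuvres and complete swerves of fixed duration. When both may swerve equally often, a deterministic follower gains nothing over RSS to leading order. Under the stated conditions, a uniformly random schedule is the best a follower can do, and its risk is the reciprocal of a partition count. For certain safety at short distances, an extension of RSS built from these manoeuvres needs an additional rule, such as a commitment to stay in lane after braking or one extra swerve for the follower.

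Several questions remain. Our policies cover two vehicles, and in a longer line each randomizing follower would be an unpredictable lead vehicle for the next. The bounds do not cover aborted swerves or simultaneous braking and steering. We have also not determined the sharp constant in Theorem~\ref{thm:asym} for parameters with $\Lambda>2\sqrt C$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
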